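# SHARP LARGE DEVIATIONS BOUNDS FOR THE KERNEL MODE ESTIMATOR UNDER MARKOV DEPENDENCE

Claude

*Autonomous unpublished manuscript*

For independent observations, the kernel mode estimator obeys a large deviations upper bound with speed $nh_n$. We study how far this bound extends to functions of stationary Markov chains, the marginal density being uniformly continuous with a unique mode. Under an $L^2$ spectral gap the speed is preserved, and we find the best constant. For reversible chains with a spectral gap, under two regularity conditions met by standard Metropolis–Hastings algorithms, we prove a full large deviations principle. Dependence enters its rate function only through the runs of repeated values. Geometric ergodicity alone does not preserve the speed. The worst speed is then exactly $nh_n/\ln(1/h_n)$, provided that $nh_n/\ln^2(1/h_n)\to\infty$ and that the kernel $K$ is nonnegative with $zK(z)$ bounded.

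*Key words and phrases:* mode, kernel estimator, large deviations principle, Markov chain, spectral gap, Metropolis–Hastings algorithm.

**1. Introduction.** Let $(Z_k)_{k\ge1}$ be a stationary Markov chain on a measurable space $E$, with transition kernel $P$ and invariant law $\pi$. We observe the real variables $X_k=\xi(Z_k)$, $1\le k\le n$, whose common density $f$ has a unique mode $\theta$. Parzen's estimator $\theta_n$ of $\theta$ (see [17]) is the smallest maximizer of

$$f_n(x)=\frac1{nh_n}\sum_{k=1}^nK\Big(\frac{X_k-x}{h_n}\Big),$$

where $K$ is a kernel and $(h_n)$ is a sequence of bandwidths. This is a common way of obtaining the mode of a marginal density from Markov chain Monte Carlo output.

For independent observations, consistency and weak convergence of $\theta_n$ are classical; see Romano [19] and the survey [3]. Mokkadem, Pelletier, and Worms [16] showed that, if $\mathbf E|X_1|^\alpha<\infty$ for some $\alpha>0$, then

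$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\le-c(\varepsilon)<0\qquad(\varepsilon>0).\tag{1}$$

Their constant contains the factor $\alpha/(1+\alpha)$, and they give no lower bound. Moderate deviations were studied in [15], again under independence.

For dependent data, the results on $\theta_n$ that we know of concern consistency, convergence rates, and limit laws (see [2] and its references). More is known about $f_n$. Its large deviations are treated by Louani [11] and Gao [6] in the independent case, and by Worms [21] for a class of Markov chains. Lei [8] considers the $L^1$ error for reversible chains, at the speed $n$. Sköld and Roberts [20] found that the rejections of the Metropolis–Hastings algorithm increase the asymptotic variance of $f_n$.

The purpose of this paper is to find what remains of (1) under Markov dependence, with lower bounds showing that the answer cannot be improved. With the conditions on $f$, $K$, and $(h_n)$ given in Section 2, which include no moment assumption, we prove three results.

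* For a reversible chain with a spectral gap that satisfies the regularity conditions (A5), $\theta_n$ obeys a large deviations principle with speed $nh_n$ and an explicit rate function (Theorem 1).
* Bound (1) holds for every chain with a spectral gap. We compute the best constant for a given gap, provided that $f$ does not vanish identically on $\{|x-\theta|\ge\varepsilon\}$ (Theorem 2).
* For nonnegative kernels with $zK(z)$ bounded, we construct a geometrically ergodic chain for which (1) fails for every admissible bandwidth. If $nh_n/\ln^2(1/h_n)\to\infty$, its exact speed is $nh_n/\ln(1/h_n)$, and no geometrically ergodic chain has a slower one (Theorem 3).

Several ideas come from earlier work. The comparison with a chain that either stays in place or is resampled is due to León and Perron [9], and to Miasojedow [14] in the nonreversible case. Our change of measure is of the Donsker–Varadhan type [4]. Compound Poisson laws are familiar for visits to rare sets [5]. Geometric ergodicity is known not to imply a spectral gap [7], and our example is close to the one by which Adamczak [1] showed that a logarithm is needed in Bernstein's inequality for Markov chains.

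**2. Assumptions and main results.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\pi)$, and we call $\gamma$ centered if $\pi(\gamma)=0$. The following conditions will be used.

(A1) *Conditions on the density:*

* i) $f(x)<f(\theta)$ whenever $x\ne\theta$;
* ii) $f$ is uniformly continuous.

(A2) *Conditions on the kernel:*

* i) $K$ is integrable and $\int K=1$;
* ii) $K$ satisfies a Hölder condition of order $\beta>0$.

(A3) *Conditions on the bandwidth:* $h_n\to0$ and $nh_n/\ln(1/h_n)\to\infty$.

(A4) *Spectral gap, reversible case:* $P$ is reversible and, for some $\lambda\in[0,1[$, $\langle\gamma,P\gamma\rangle\le\lambda\|\gamma\|^2$ for all centered $\gamma$.

(A4′) *Spectral gap, general case:* for some $\lambda\in[0,1[$, $\|P\gamma\|\le\lambda\|\gamma\|$ for all centered $\gamma$.

(A5) *Conditions on the moves and the ties:*

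* i) the quantity $\omega(\delta)=\sup_{z\in E,\,x\in\mathbf R}P\big(z,\{z':\xi(z')\ne\xi(z),\ |\xi(z')-x|\le\delta\}\big)$ tends to $0$ with $\delta$;
* ii) for each $k\ge1$, the measure $\mathbf P\{X_1=\dots=X_{k+1}\in dx\}$ has a continuous density $q_k$.

R e m a r k s. 1. Conditions (A1)–(A3) are those of [16], without the moment assumption and without the polynomial decay of $K$. The kernel may take negative values.

2\. Every reversible geometrically ergodic chain satisfies (A4); see [18].

3\. Consider the Metropolis–Hastings algorithm on $\mathbf R^d$ with a continuous positive target density $p$ and a continuous proposal density $\sigma(z,z')$. Let $\xi$ be the first coordinate, and let $f(x)=\int p(x,y)\,dy$ satisfy (A1). Suppose that the first coordinate of the proposal has a density bounded uniformly in $z$. Then (A5) i) is clear. Almost surely, ties come only from rejections, so that

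$$q_k(x)=\int p(x,y)\,r(x,y)^k\,dy,\qquad r(z)=1-\int\min\Big\{\sigma(z,z'),\frac{p(z')\sigma(z',z)}{p(z)}\Big\}dz'.$$

The generalized dominated convergence theorem, with the majorants $\sigma(z,\cdot)$ and $p(x,\cdot)$, shows that $r$ and then $q_k$ are continuous. Thus (A5) holds.

Put $M=f(\theta)$, $\kappa=\max K$, and $m(\varepsilon)=\sup_{|x-\theta|\ge\varepsilon}f(x)$. By (A1), $f$ vanishes at infinity and $m(\varepsilon)<M$. With $q_0=f$, set

$$a_\ell=q_{\ell-1}-2q_\ell+q_{\ell+1}\qquad(\ell\ge1).$$

By stationarity and inclusion–exclusion, $a_\ell(x)\,dx$ is the probability that $X_1\ne X_2=\dots=X_{\ell+1}\ne X_{\ell+2}$ and $X_2\in dx$. Hence $a_\ell\ge0$ is the intensity of the runs of length $\ell$. Define

$$\psi(u)=\int\big(e^{uK(z)}-1\big)\,dz,\qquad\Psi_x(u)=\sum_{\ell\ge1}a_\ell(x)\,\psi(\ell u),\tag{2}$$

$$J(x)=\sup_{u\ge0}\{uM-\Psi_x(u)\},\qquad J_*(x)=\sup_U\inf_{y\in U}J(y).\tag{3}$$

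In the last formula $x\in\overline{\mathbf R}=[-\infty,+\infty]$, and $U$ runs over the neighborhoods of $x$. By a neighborhood we always mean an open real interval, which is a half-line if $x=\pm\infty$. Thus $J_*$ is the lower semicontinuous envelope of $J$.

Finally, for $r\in[0,1[$ and $s\ge0$, let

$$\psi_r(u)=\int\frac{(1-r)(e^{uK(z)}-1)}{1-re^{uK(z)}}\,dz,\qquad\Gamma(s,r)=\sup_u\{uM-s\psi_r(u)\},\tag{4}$$

where $u\ge0$ is restricted by $re^{u\kappa}<1$. We shall see that $\Gamma(s,r)>0$ for $s<M$.

**Theorem 1.** *Under (A1)–(A5), for every open set $O$ and every closed set $F$ of $\overline{\mathbf R}$,*

$$\liminf_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta_n\in O\}\ge-\inf_OJ_*,\qquad\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{\theta_n\in F\}\le-\inf_FJ_*.$$

The value of $\lambda$ does not appear in $J$. In particular, a chain without ties that satisfies these conditions has the same rate function as an independent sample, however small its gap is. When only the gap is known, the optimal statement is the following.

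**Theorem 2.** *Assume (A1)–(A3), and (A4) or (A4′). For every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\le-\Gamma(m(\varepsilon),\lambda)<0.$$

*If $m(\varepsilon)>0$, this constant is the best possible. The limit exists and equals $-\Gamma(m(\varepsilon),\lambda)$ for the real chain which stays in place with probability $\lambda$ and is otherwise resampled from $f$.*

Independent samples correspond to $\lambda=0$. For the Metropolis–Hastings algorithm on the line we obtain the exact constant, and we show that the spectral gap cannot be dispensed with.

**Corollary 1.** *Assume (A1), (A2), and $f>0$. Let $(X_k)$ be the stationary Metropolis–Hastings chain on $\mathbf R$ with target $f$ and a bounded, continuous, positive proposal density. Let $r(x)$ be its rejection probability at $x$, and let $\varepsilon>0$.*

i) *If (A4) holds, then for every $(h_n)$ satisfying (A3),*

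$$\lim_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}=-\inf_{|x-\theta|\ge\varepsilon}\Gamma(f(x),r(x))<0.$$

ii) *If (A4) fails and $K$ has compact support, then the limit is $0$ for some $(h_n)$ satisfying (A3).*

For example, take a normal target and the random walk Metropolis algorithm with centered normal increments. This chain is geometrically ergodic [12], and $r(x)\to1/2$ as $|x|\to\infty$. Since $\Gamma(s,r)\le M\kappa^{-1}\ln(1/r)$, we get

$$\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\ge2^{-(1+o(1))\,nh_nM/\kappa}$$

for every step size and every $\varepsilon$, however large. For an independent sample, by contrast, the exponent $\Gamma(m(\varepsilon),0)$ tends to infinity with $\varepsilon$.

In the last theorem, the chain is called geometrically ergodic if there are a function $\Phi\ge1$ with $\pi(\Phi)<\infty$ and constants $C$ and $\varrho<1$ such that

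$$|P^k\phi-\pi(\phi)|\le C\varrho^k\Phi\qquad\text{for all }k\ge1\text{ and }|\phi|\le\Phi.\tag{5}$$

**Theorem 3.** *Assume (A1)–(A3), and let $\varepsilon>0$.*

i) *If the chain is geometrically ergodic and $nh_n/\ln^2(1/h_n)\to\infty$, then*

$$\limsup_{n\to\infty}\frac{\ln(1/h_n)}{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}<0.$$

ii) *Suppose that $m(\varepsilon)>0$, $K\ge0$, and $zK(z)$ is bounded. There is a geometrically ergodic chain, depending only on $f$ and $\varepsilon$, for which $X_1$ has density $f$ and*

$$\liminf_{n\to\infty}\frac{\ln(1/h_n)}{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}>-\infty.$$

*In particular, (1) is false for this chain.*

**3. Considerations on the functions $\psi$, $\Psi_x$, and $\Gamma$.** From now on, $h=h_n$ and $K_y=K((\xi-y)/h)$. The letters $c,C$ denote positive constants independent of $n$ and $y$.

By (A2), $K$ is bounded and vanishes at infinity. The function $\psi$ is smooth and convex, with $\psi(0)=0$, $\psi'(0)=1$, and $\psi'(+\infty)=+\infty$ (see [16, Section 3]). It is therefore nonnegative and increasing on $[0,\infty[$.

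Since $0\le q_k\le f$, the $q_k$ vanish at infinity and are uniformly continuous. We put $q_k(\pm\infty)=0$ and $\Psi_{\pm\infty}=0$. As a series of nonnegative continuous functions, $\Psi_x(u)$ is lower semicontinuous on $\overline{\mathbf R}\times[0,\infty[$. It is also nondecreasing in $u$.

Let $q$ be bounded and uniformly continuous, and let $|\chi(s)|\le C|s|$ on the range of $K$. By dominated convergence,

$$\frac1h\int\chi\Big(K\Big(\frac{x-y}h\Big)\Big)q(x)\,dx=q(y)\int\chi(K(z))\,dz+o(1),\tag{6}$$

uniformly in $y$, and uniformly in $\chi$ for a given $C$.

Assume now (A4) and (A5). We split $P=H+A$, where

$$Hg(z)=\int\mathbf 1\{\xi(z')=\xi(z)\}\,g(z')\,P(z,dz').$$

Both $H$ and $A$ are self-adjoint, positivity preserving contractions of $L^2(\pi)$. The operator $H$ commutes with multiplication by bounded functions of $\xi$, and

$$\langle\phi(\xi),H^k1\rangle=\int\phi(x)\,q_k(x)\,dx.\tag{7}$$

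For an open interval $U$, write $\mathbf 1_U$ for $\mathbf 1\{\xi\in U\}$, and let $\rho(U)$ be the norm of the operator $g\mapsto H(\mathbf 1_Ug)$. For $x\in\overline{\mathbf R}$, set $u_x=\kappa^{-1}\ln(1/\inf_U\rho(U))$, the infimum being taken over the neighborhoods of $x$.

We shall use the following fact. If $R$ is bounded, self-adjoint, and positivity preserving, and $\|g\|=1$, then

$$\langle g,R^{2kj}g\rangle\ge\langle g,R^{2k}g\rangle^j,\qquad\lim_{j\to\infty}\langle1,R^{2j}1\rangle^{1/(2j)}=\|R\|.\tag{8}$$

The inequality is Jensen's inequality for the spectral measure of $g$. For bounded $g$ it gives $\|Rg\|^{2j}\le\|g\|_\infty^2\langle1,R^{2j}1\rangle$, and the limit follows.

**Lemma 1.** i) *We have $\rho(U)\le\lambda$, and $q_k\le\rho(U)^kf$ on $U$.*

ii) *With $b_k(u)=\int(e^{uK}-1)^2e^{(k-1)uK}$, we have, for $u\ge0$,*

$$\Psi_x(u)=f(x)\psi(u)+\sum_{k\ge1}q_k(x)\,b_k(u).\tag{9}$$

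iii) *For every $x\in\overline{\mathbf R}$, $J_*(x)\le\sup_{0\le u<u_x}\{uM-\Psi_x(u)\}$.*

P r o o f. i) Split $\mathbf R$ into finitely many intervals $I_j$ with $\int_{I_j}f\le\eta$, and put $g_j=|g|\mathbf 1_{I_j}$. Then

$$|\langle g,Hg\rangle|\le\sum_j\langle g_j,Pg_j\rangle\le\sum_j\big(\lambda\|g_j\|^2+\pi(g_j)^2\big)\le(\lambda+\eta)\|g\|^2.$$

So $\|H\|\le\lambda$. For every interval $I\subset U$, we have $\int_Iq_k=\langle\mathbf 1_I,H^k\mathbf 1_I\rangle\le\rho(U)^k\int_If$, which gives the second claim.

ii) Since $q_k\le\lambda^kf$, summation by parts gives $q_k=\sum_{\ell>k}(\ell-k)a_\ell$. Since $b_k(u)$ is the second difference of $k\mapsto\psi(ku)$, we also have $\psi(\ell u)=\ell\psi(u)+\sum_{k=1}^{\ell-1}(\ell-k)b_k(u)$. Insert this in (2) and exchange the sums, whose terms are nonnegative.

iii) If $u_x=\infty$, the right-hand side is $J(x)$ for real $x$ and $+\infty$ otherwise, so the claim holds.

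Suppose that $u_x<\infty$. Let $U$ be a neighborhood of $x$, and let $0<\rho<e^{-\kappa u_x}$. By (7) and (8), $\int_Uq_{2k}>\rho^{2k}$ for some $k$. Hence some $y\in U$ satisfies $q_{2k}(y)>\rho^{2k}f(y)$, and in particular $f(y)>0$. Apply the inequality in (8) to $H$ and to the normalized indicators of intervals shrinking to $y$. This gives $q_{2kj}(y)\ge\rho^{2kj}f(y)$ for all $j$. As $b_k(u)^{1/k}\to e^{u\kappa}$ for $u>0$, it follows from (9) that $\Psi_y(u)=\infty$ whenever $\rho e^{u\kappa}>1$.

Now let $U$ shrink to $x$ and let $\rho$ increase to $e^{-\kappa u_x}$. We obtain points $y_j\to x$ and numbers $s_j\ge0$ such that $\limsup s_j\le u_x$ and $J(y_j)\le s_jM-\Psi_{y_j}(s_j)+1/j$. If $s\le u_x$ is a limit point of $(s_j)$, lower semicontinuity yields $J_*(x)\le sM-\Psi_x(s)$. This suffices, because $\Psi_x$ is nondecreasing and $u_x>0$. Lemma 1 is proved.

Suppose that $f(x)>0$ and $q_k(x)=r^kf(x)$ for all $k$. Summing the geometric series in (9) gives $\Psi_x(u)=f(x)\psi_r(u)$ if $re^{u\kappa}<1$, and $\Psi_x(u)=\infty$ if $re^{u\kappa}>1$. Hence $J(x)=\Gamma(f(x),r)$ in this case.

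Moreover, $\psi_r\ge\psi$ and $\psi_r(u)=u+O(u^2)$. Therefore $\Gamma(\cdot,r)$ is nonincreasing, and it is positive on $[0,M[$. On $]0,\infty[$ it is convex and finite, hence continuous.

**4. Proof of the results.** Lowering $f_n$ on a whole neighborhood of $\theta$ has a cost of order $n$. At the speed $nh$, a deviation of $\theta_n$ therefore requires a peak of height nearly $M$ at another place, and the problem is to find the cost of such a peak. This is done in the next four lemmas, which are proved in Sections 4.2–4.4. All of them assume (A1)–(A3).

**Lemma 2.** *Under (A4) or (A4′), if $t<M$, then $\mathbf P\{\sup f_n\le t\}\le e^{-cn}$ for large $n$.*

**Lemma 3.** *Under (A4) or (A4′), let $U$ be a half-line, $t>0$, $u>0$, and $\lambda e^{u\kappa}<1$. Then*

$$\limsup_{n\to\infty}\frac1{nh}\ln\mathbf P\Big\{\sup_Uf_n\ge t\Big\}\le\psi_\lambda(u)\sup_Uf-ut.$$

**Lemma 4.** *Under (A4) and (A5), let $x\in\overline{\mathbf R}$, $0<u<u_x$, and $\eta>0$. There is a neighborhood $U$ of $x$ such that, for all $t>0$,*

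$$\limsup_{n\to\infty}\frac1{nh}\ln\mathbf P\Big\{\sup_Uf_n\ge t\Big\}\le\Psi_x(u)+\eta-ut.$$

**Lemma 5.** *Under (A4) and (A5), for all $x\in\mathbf R$ and $\delta>0$,*

$$\liminf_{n\to\infty}\frac1{nh}\ln\mathbf P\{|\theta_n-x|<\delta\}\ge-J(x).$$

We first deduce Theorem 1. The lower bound follows from Lemma 5, because $\inf_{O\cap\mathbf R}J=\inf_OJ_*$ for open $O$. For the upper bound we use

$$\{\theta_n\in U\}\subset\{\sup f_n\le t\}\cup\Big\{\sup_Uf_n\ge t\Big\}.\tag{10}$$

Let $0<b<\inf_FJ_*$; there is nothing to prove if the infimum is zero. Apply Lemma 1 iii), Lemma 2, and Lemma 4, and let $t\uparrow M$. We find that each $x\in F$ has a neighborhood $U$ with $\limsup(nh)^{-1}\ln\mathbf P\{\theta_n\in U\}\le-b$. Since $F$ is compact, Theorem 1 follows.

The upper bound of Theorem 2 is obtained in the same way from (10) and Lemmas 2 and 3, applied to the two half-lines that form $\{|x-\theta|\ge\varepsilon\}$. The particular chain in Theorem 2 satisfies (A4), (A4′), and (A5), with $q_k=\lambda^kf$. Thus $J(x)=\Gamma(f(x),\lambda)$ wherever $f(x)>0$. Lemma 5 and the continuity of $\Gamma(\cdot,\lambda)$ give the matching lower bound.

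Corollary 1 and Theorem 3 are proved in Sections 4.5 and 4.6.

**4.1. Two inequalities.** For a bounded measurable function $V$ on $E$, put $v=1-e^{-V}$ and $Q_V(g)=\langle g,Pg\rangle-\langle g,e^{-V}g\rangle$. For every constant $a$ and every $\gamma\in L^2(\pi)$,

$$Q_V(a+\gamma)=a^2\pi(v)+2a\langle v,\gamma\rangle-\langle\gamma,(e^{-V}-P)\gamma\rangle.\tag{11}$$

**Lemma 6.** *The inequality*

$$\ln\mathbf E\exp\sum_{k=1}^nV(Z_k)\le\ln\pi(e^V)+n\,\pi(e^V)\,B_+\tag{12}$$

*holds in each of the following cases.*

a) *The kernel $P$ is reversible and $B=\pi(v)+\langle v,D^{-1}v\rangle$. Here $D$ is a bounded self-adjoint operator, bounded below by a positive constant, such that $\langle\gamma,(e^{-V}-P)\gamma\rangle\ge\langle\gamma,D\gamma\rangle$ for all centered $\gamma$.*

b) *Condition (A4) or (A4′) holds, $\lambda e^{\sup V}<1$, and $B=\pi\big((1-\lambda)(e^V-1)/(1-\lambda e^V)\big)$.*

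P r o o f. Let $T=e^{V/2}Pe^{V/2}$. The expectation in (12) equals $\langle e^{V/2},T^{n-1}e^{V/2}\rangle\le\pi(e^V)\|T\|^{n-1}$. It is thus enough to show that $\|T\|\le1+\pi(e^V)B_+$.

In case a), $T$ is self-adjoint and positivity preserving, so that

$$\|T\|=\sup_g\frac{\langle g,Pg\rangle}{\langle g,e^{-V}g\rangle}.$$

Take $a=\pi(g)$ in (11). Since $2a\langle v,\gamma\rangle-\langle\gamma,D\gamma\rangle\le a^2\langle v,D^{-1}v\rangle$, we get $Q_V(g)\le B\pi(g)^2$. By the Cauchy–Schwarz inequality, $\pi(g)^2\le\pi(e^V)\langle g,e^{-V}g\rangle$, and the bound on $\|T\|$ follows.

Under (A4), case b) is case a) with $D=e^{-V}-\lambda$. Under (A4′), put $P_\lambda g=\lambda g+(1-\lambda)\pi(g)$. Splitting $g$ and $g'$ into constant and centered parts gives

$$|\langle g,Pg'\rangle|\le\langle g,P_\lambda g\rangle^{1/2}\langle g',P_\lambda g'\rangle^{1/2}.$$

Hence $\|T\|\le\|e^{V/2}P_\lambda e^{V/2}\|$, and $P_\lambda$ satisfies (A4). Lemma 6 is proved.

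Taking $V=s(\phi-\pi(\phi))$ in b) and expanding to the second order, we recover a bound of Bernstein type (compare [10]). If $|\phi|\le C_0$, there are positive $s_0$ and $C$, depending only on $C_0$ and $\lambda$, such that

$$\ln\mathbf E\exp\Big(s\sum_{k=1}^n\phi(Z_k)\Big)\le ns\,\pi(\phi)+Cns^2\pi(\phi^2)\qquad(|s|\le s_0).\tag{13}$$

The next lemma passes from one point to an interval, which may be unbounded. It is the reason why no moment of $f$ is needed.

**Lemma 7.** *Let $X_1,\dots,X_n$ be identically distributed, with an arbitrary joint law that may depend on $n$. Let $U$ be an interval of positive length, $u>0$, and $0<t'<t$. For small $h$,*

$$\mathbf P\Big\{\sup_Uf_n\ge t\Big\}\le\frac{Ch^{-1-1/\beta}}{e^{unht'}-1}\int_U\mathbf E\big(e^{unhf_n(y)}-1\big)_+\,dy.\tag{14}$$

*Suppose moreover that (A3) holds and that, for some $b\ge0$ and uniformly in $y\in U$,*

$$\ln\mathbf Ee^{unhf_n(y)}\le\min\Big\{nh\,(b+o(1)),\ Cn\,\mathbf E\Big|K\Big(\frac{X_1-y}h\Big)\Big|\Big\}.\tag{15}$$

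*Then $\limsup(nh)^{-1}\ln\mathbf P\{\sup_Uf_n\ge t\}\le b-ut$.*

P r o o f. We have $|f_n(y)-f_n(y')|\le Ch^{-1-\beta}|y-y'|^\beta$. If $\sup_Uf_n\ge t$, then $f_n\ge t'$ on a subinterval of $U$ of length $ch^{1+1/\beta}$. Markov's inequality gives (14).

Next, $(e^s-1)_+\le e^s-1+|s|$ and $e^s-1\le s_+e^{s_+}$ for all real $s$. By (15), the integrand in (14) is therefore at most $Cn\,\mathbf E|K((X_1-y)/h)|\,e^{nh(b+o(1))}$. Its integral is at most $Cnh\,e^{nh(b+o(1))}$. Use (A3) and let $t'\uparrow t$. Lemma 7 is proved.

**4.2. Proof of Lemmas 2 and 3.** Let $I$ be an interval around $\theta$ with $\inf_If>t$. The average of $f_n$ over $I$ is $n^{-1}\sum_k\phi(Z_k)$, where $\phi=(h|I|)^{-1}\int_IK_y\,dy$. We have $|\phi|\le|I|^{-1}\int|K|$, and $\liminf\pi(\phi)>t$ by (6). Chernoff's bound and (13), with a small negative $s$, give Lemma 2.

For Lemma 3, apply Lemma 6 b) to $V=uK_y$. Both $|B|$ and $|\pi(e^V)-1|$ are at most $C\pi(|K_y|)=O(h)$. By (6), $B=h(f(y)\psi_\lambda(u)+o(1))$ uniformly in $y$. So (15) holds with $b=\psi_\lambda(u)\sup_Uf$, and Lemma 7 applies.

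**4.3. Proof of Lemma 4.** Here $\lambda e^{u\kappa}$ may exceed $1$, so the spectral gap alone is not sufficient. We show that, near a given point, $\lambda$ can be replaced by the operator $H$.

For $y\in\mathbf R$, let $W=\{|\xi-y|\le\sqrt h\}$. The Cauchy–Schwarz inequality gives $(A(g\mathbf 1_W))^2\le\omega(\sqrt h)\,A(g^2)$, whence

$$\|A(g\mathbf 1_W)\|\le\omega(\sqrt h)^{1/2}\|g\|.\tag{16}$$

Moreover, uniformly in $y$,

$$\pi(W)\to0,\qquad\sup_{W^c}|K_y|\to0,\qquad\|K_y\mathbf 1_{W^c}\|^2=o(h).\tag{17}$$

Let $\gamma$ be centered, and put $\gamma_1=\gamma\mathbf 1_W$ and $\gamma_2=\gamma-\gamma_1$. Since $\langle\gamma_2,H\gamma_1\rangle=0$,

$$\langle\gamma,P\gamma\rangle=\langle\gamma_1,H\gamma_1\rangle+\langle\gamma_1+2\gamma_2,A\gamma_1\rangle+\langle\gamma_2,P\gamma_2\rangle.$$

By (A4), the last term is at most $\lambda\|\gamma_2\|^2+\pi(\gamma_2)^2$, and $\pi(\gamma_2)^2=\pi(\gamma_1)^2\le\pi(W)\|\gamma\|^2$. Together with (16), this yields

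$$\langle\gamma,(e^{-V}-P)\gamma\rangle\ge\langle\gamma,D_0\gamma\rangle-\eta_n\|\gamma\|^2,\qquad D_0=e^{-V}-\mathbf 1_WH-\lambda\mathbf 1_{W^c},$$

where $V=uK_y$, and $\eta_n\to0$ does not depend on $y$.

Choose a neighborhood $U_0$ of $x$ with $\zeta:=\rho(U_0)e^{u\kappa}<1$. By Lemma 1 i), the series (9) converges uniformly on $U_0$, so that $\Psi_y(u)\to\Psi_x(u)$ as $y\to x$. Take a smaller neighborhood $U$, at a positive distance from $\mathbf R\setminus U_0$, on which $\Psi_y(u)\le\Psi_x(u)+\eta$.

Let $y\in U$ and let $n$ be large. The operator $D_0$ preserves $L^2(W)$ and $L^2(W^c)$. It is at least $e^{-u\kappa}-\rho(U_0)$ on the first space and, by (17), at least $(1-\lambda)/2$ on the second. Thus $D_0\ge c_0>0$, and Lemma 6 a) applies with $D=(1-\eta_n/c_0)D_0$. Since $|v|\le C|K_y|$, the corresponding $B$ satisfies $|B|\le C\pi(|K_y|)$.

On $L^2(W)$ we have $D_0^{-1}=\sum_{k\ge0}e^{(k+1)V}H^k$. Regarding $V$ as a function on $\mathbf R$, and using (7), (17), and $\|v\|^2=O(h)$, we get

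$$B=\pi(v)+\sum_{k\ge0}\int_{|s-y|\le\sqrt h}\big(e^{V(s)}-1\big)^2e^{(k-1)V(s)}q_k(s)\,ds+o(h).$$

Since $v+(e^V-1)^2e^{-V}=e^V-1$, the sum of $\pi(v)$ and of the term $k=0$ is at most $h(f(y)\psi(u)+o(1))$. For each $k\ge1$, the $k$th term is at most $h(q_k(y)b_k(u)+o(1))$ by (6). It is also at most $Ch\zeta^k$, with $C$ independent of $k$, by Lemma 1 i). Consequently $B\le h(\Psi_y(u)+o(1))$ uniformly on $U$.

So (15) holds with $b=\Psi_x(u)+\eta$, and Lemma 7 completes the proof.

**4.4. Proof of Lemma 5.** The function $\Psi_x$ need not be steep, so the Gärtner–Ellis theorem does not suffice. We use a change of measure in which the run lengths are truncated.

If $f(x)=0$, then $J(x)=\infty$. Suppose that $f(x)>0$. Fix $u_0>0$ with $f(x)\psi'(u_0)>M+1$, a level $t\in\,]M,M+1[$, and an integer $L\ge1$. The estimates below are uniform in $u\in[0,u_0]$, and the constants may depend on $L$.

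**4.4.1. A test function.** Put $V=uK_x$ and

$$\gamma=\sum_{k=0}^{L-1}(e^VH)^k(e^V-1),\qquad g=1+\gamma.$$

If $\tau=\sup\{k:X_1=\dots=X_k\}$, the sum telescopes to

$$g(z)=\mathbf E\big[e^{V(z)\min(\tau,L)}\mid Z_1=z\big].$$

Thus $c\le g\le C$ and $|\gamma|+|H\gamma|\le C|K_x|$. In particular, $\langle g,Pg\rangle=1+O(h)$ and $\|\gamma\|=O(\sqrt h)$. By (16) and (17),

$$\|A\gamma\|=o(\sqrt h).\tag{18}$$

We have $(e^{-V}-H)\gamma=v-(e^VH)^Lv$, and $e^VH$ is self-adjoint. Hence (11) and (18) give

$$Q_V(g)=\pi(v)+\langle\gamma,v+(e^VH)^Lv\rangle+o(h)=\pi(v)+\sum_{k=0}^{2L-1}\langle e^V-1,(e^VH)^kv\rangle+o(h).$$

By (6) and (7), this reads

$$Q_V(g)=h\big(\Psi_x^L(u)+o(1)\big),\qquad\Psi_x^L(u)=f(x)\psi(u)+\sum_{k=1}^{2L-1}q_k(x)b_k(u).\tag{19}$$

By (9), $\Psi_x^L(u)$ increases to $\Psi_x(u)$ for every $u\ge0$, including those for which $\Psi_x(u)=\infty$.

**4.4.2. The new chain.** Let $\widetilde{\mathbf P}$ be the law of the stationary reversible chain defined by

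$$\widetilde P(z,dz')=\frac{g(z')}{Pg(z)}P(z,dz'),\qquad\frac{d\widetilde\pi}{d\pi}=\frac{g\,Pg}{\langle g,Pg\rangle}.$$

Condition (A4) can be written as $\frac12\mathbf E(\phi(Z_1)-\phi(Z_2))^2\ge(1-\lambda)\inf_a\pi((\phi-a)^2)$. The new law of $(Z_1,Z_2)$ has the density $g(z)g(z')/\langle g,Pg\rangle$ with respect to the old one, and this density lies between two positive constants. The new chain therefore satisfies (A4) with a constant independent of $n$ and $u$, and (13) is available for it.

Since $Pg=1+H\gamma+A\gamma$, relation (18) gives, uniformly in $y$,

$$\widetilde{\mathbf E}f_n(y)=h^{-1}\pi\big(K_y\,g\,(1+H\gamma)\big)+o(1).\tag{20}$$

Take first $y=x$. Where $K_x\ge0$, we have $g\ge e^V$ and $H\gamma\ge0$. Where $K_x<0$, we have $0<g\le e^V$ and $-1\le H\gamma\le0$. In both cases $K_xg(1+H\gamma)\ge K_xe^V$, so that

$$\widetilde{\mathbf E}f_n(x)\ge f(x)\psi'(u)+o(1).$$

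For large $n$, the continuous function $u\mapsto\widetilde{\mathbf E}f_n(x)$ is thus above $t$ at $u_0$. It is below $t$ at $0$, where it tends to $f(x)$. From now on, $u=u_n\in[0,u_0]$ is chosen so that $\widetilde{\mathbf E}f_n(x)=t$. As $\widetilde\pi(K_x^2)=O(h)$, inequality (13) shows that $f_n(x)\to t$ in $\widetilde{\mathbf P}$-probability.

Next, uniformly in $|y-x|\ge\delta$,

$$\pi(|K_xK_y|)\le Mh\int\Big|K(z)K\Big(z+\frac{x-y}h\Big)\Big|\,dz=o(h).$$

Hence (20) and (6) give $\widetilde{\mathbf E}f_n(y)\le M+o(1)$ for these $y$. By (13), the new chain satisfies (15) on the two half-lines $|y-x|\ge\delta$, with any small $s>0$ in place of $u$ and with $b=sM+Cs^2$. For $s$ small enough, Lemma 7 then shows that

$$\widetilde{\mathbf P}\Big\{\sup_{|y-x|\ge\delta}f_n(y)\ge\frac{M+t}2\Big\}\to0.$$

We conclude that $\widetilde{\mathbf P}\{|\theta_n-x|<\delta\}\to1$.

**4.4.3. The cost of the change of measure.** With $w=\ln(g/Pg)$, the likelihood ratio of $(Z_1,\dots,Z_n)$ is

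$$\frac{d\widetilde{\mathbf P}}{d\mathbf P}=\frac{Pg(Z_1)\,Pg(Z_n)}{\langle g,Pg\rangle}\exp\sum_{k=1}^nw(Z_k).$$

The function $w$ is bounded and $|w|\le C(|\gamma|+P|\gamma|)$, so that $\widetilde\pi(w^2)=O(h)$. By (13), for every $\eta>0$ the event $\sum_kw(Z_k)\le n\widetilde\pi(w)+\eta nh$ has $\widetilde{\mathbf P}$-probability tending to $1$. Therefore, for large $n$,

$$\mathbf P\{|\theta_n-x|<\delta\}\ge c\exp\big(-n\widetilde\pi(w)-\eta nh\big).$$

Now $\widetilde\pi(V)=u_nht$. By Jensen's inequality and (19),

$$\widetilde\pi(w-V)\le\ln\widetilde\pi(e^{w-V})=\ln\Big(1-\frac{Q_V(g)}{\langle g,Pg\rangle}\Big)\le-h\big(\Psi_x^L(u_n)+o(1)\big).$$

It follows that

$$\liminf_{n\to\infty}\frac1{nh}\ln\mathbf P\{|\theta_n-x|<\delta\}\ge-\max_{0\le u\le u_0}\{ut-\Psi_x^L(u)\}.$$

Let $t\downarrow M$ and then $L\to\infty$. For a decreasing sequence of continuous functions on a compact interval, the maxima converge to the supremum of the limit. That supremum is at most $J(x)$, and Lemma 5 is proved.

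**4.5. Proof of Corollary 1.** i) By Remark 3, (A5) holds with $q_k=r^kf$ and with $r$ continuous. So $J(x)=\Gamma(f(x),r(x))$. In view of Theorems 1 and 2, it suffices to check that $J$ is continuous on $\mathbf R$.

Lower semicontinuity follows from (4), because $\psi_r(u)$ is continuous in $r$ on the relatively open set $\{re^{u\kappa}<1\}$. For upper semicontinuity, let $x$ vary in a compact set. Since $\Psi_x\ge f(x)\psi$ and $f>0$, the supremum in (3) can be restricted to a fixed compact interval. It is then a supremum, over a compact set, of a jointly upper semicontinuous function.

ii) Let $I=[\theta-\varepsilon-1,\theta+\varepsilon+1]$, $R=\mathbf 1_{I^c}P\mathbf 1_{I^c}$, and $\mathcal E(g)=\langle g,(1-P)g\rangle$. We claim that $\|R\|=1$.

Given $g$, subtract a constant so that $g_1=g\mathbf 1_I$ is centered, and put $g_2=g-g_1$. On $I^2$ we have $\min\{f(x)\sigma(x,y),f(y)\sigma(y,x)\}\ge cf(x)f(y)$. Hence $\mathcal E(g)\ge c\|g_1\|^2$. Moreover,

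$$(1-\|R\|)\|g_2\|^2\le\mathcal E(g_2)\le2\mathcal E(g)+4\|g_1\|^2.$$

If $\|R\|<1$, these inequalities bound the variance of $g$ by $C\mathcal E(g)$, which is (A4). This proves the claim.

The probability $\mathbf P\{X_1,\dots,X_n\notin I\}=\langle1,R^{n-1}1\rangle$, $n\ge2$, is nonincreasing in $n$. By (8), it equals $e^{-n\delta_n}$ with $\delta_n\to0$. The bandwidth $h_n=\sqrt{\delta_n}+n^{-1/2}$ satisfies (A3). For large $n$, $f_n$ vanishes on $[\theta-\varepsilon,\theta+\varepsilon]$ when no observation lies in $I$, whereas its maximum is positive. Thus $\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\ge e^{-n\delta_n}=e^{-o(nh_n)}$.

**4.6. Proof of Theorem 3.**

**4.6.1. The upper bound.** Let $j$ be the smallest positive integer for which $C\varrho^j\le h^3$ in (5). Then $j=O(\ln(1/h))$. Split the indices $1,\dots,n$ into classes modulo $j$. Each class gives a stationary chain $Z'_1,\dots,Z'_N$ with kernel $P^j$, where $N\ge\lfloor n/j\rfloor$, and a kernel estimator $f^*$ with bandwidth $h$. The function $f_n$ is a convex combination of these $j$ estimators.

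Put $F=\{|y-\theta|\ge\varepsilon\}$ and fix $m(\varepsilon)<t'<t<M$. If $\theta_n\in F$, then $f^*(\theta)\le t$ or $\sup_Ff^*\ge t$ for at least one class.

Let $V=sK_y$ with $|s|\le1$, and let $G=1+h^2\Phi$. By (5), for large $n$,

$$P^j(e^VG)\le\pi(e^VG)+Ch^3\Phi\le\mu G,\qquad\mu=\pi(e^V)+Ch^2.$$

By (6), $\mu=1+h(f(y)\psi(s)+o(1))$ uniformly in $y$. Put $S=\sum_{i\le N}V(Z'_i)$. Iterating the last inequality gives $\mathbf Ee^S\le\mu^N\pi(G)$. Similarly, the identity $e^S-1=\sum_i(e^{V(Z'_i)}-1)\exp\sum_{l>i}V(Z'_l)$ gives

$$\mathbf E(e^S-1)_+\le N\max(1,\mu)^N\,\pi\big(|e^V-1|G\big).$$

The integral of the last factor with respect to $y$ is at most $Ch$.

Since $\psi(s)=s+O(s^2)$, we can fix a small $s>0$ with $M\psi(-s)<-st$ and $m(\varepsilon)\psi(s)<st'$. Chernoff's bound at $\theta$, and (14) on the two half-lines of $F$, yield

$$\mathbf P\{f^*(\theta)\le t\}+\mathbf P\Big\{\sup_Ff^*\ge t\Big\}\le C\,Nh\,h^{-1-1/\beta}e^{-cNh}.$$

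By hypothesis, $Nh/\ln(1/h)\to\infty$. Summing over the $j$ classes proves i).

**4.6.2. The example.** Choose $x_0$ with $|x_0-\theta|>\varepsilon$ and $f(x_0)>0$. Put

$$\nu(x)=1+\Big\lfloor\ln_+\frac1{|x-x_0|}\Big\rfloor,\qquad\nu(x_0)=1.$$

Let $Y_1,Y_2,\dots$ be independent, with density proportional to $f/\nu$. The observed sequence will repeat each $Y_i$ exactly $\nu(Y_i)$ times.

Formally, let $E=\{(x,i):x\in\mathbf R,\ 1\le i\le\nu(x)\}$ and $\xi(x,i)=x$. If $i>1$, the chain moves from $(x,i)$ to $(x,i-1)$. From $(x,1)$ it moves to $(Y,\nu(Y))$, where $Y$ is the next unused variable. The law $\pi(dx,i)=f(x)\,dx/\nu(x)$ is invariant, and its first marginal is $f$.

The set $\{i=1\}$ is an atom which is reached from every state. Its return time $\nu(Y)$ takes every large integer value with positive probability, so the chain is irreducible and aperiodic. Let $\Phi(x,i)=e^{(i-1)/2}$. Off the atom, $P\Phi=e^{-1/2}\Phi$. Since $e^{(\nu(x)-1)/2}\le\max(1,|x-x_0|^{-1/2})$, the value of $P\Phi$ on the atom is finite, and so is $\pi(\Phi)$. For an irreducible aperiodic chain, such a geometric drift towards an atom implies (5); see [13, Theorem 15.0.1].

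We first control $f_n$ near the mode. Let $2\delta=|x_0-\theta|-\varepsilon$ and $|y-\theta|\le\varepsilon$. The observations at distance at least $\delta$ from $y$ contribute at most $\delta^{-1}\sup|zK(z)|$ to $f_n(y)$. The others are at distance at least $\delta$ from $x_0$, and so belong to runs of bounded length. As $K\ge0$, we get $f_n(y)\le C+Cf_n^Y(y)$, where $f_n^Y$ is the kernel estimator built on $Y_1,\dots,Y_n$. These variables are independent with a bounded density, so they satisfy (15) with $u=1$ and some finite $b$. By Lemma 7, there is a constant $t>0$ such that, for large $n$,

$$\mathbf P\Big\{\sup_{|y-\theta|\le\varepsilon}f_n(y)\ge t\Big\}\le e^{-nh}.\tag{21}$$

We now create a peak of height $t$ near $x_0$. Choose $z_0$ and $a\in\,]0,1]$ such that $K\ge\kappa/2$ on $[z_0,z_0+a]$, and put

$$I_n=[x_0+h,\ x_0+h+ah],\qquad x_n=x_0+h-hz_0.$$

On $I_n$ we have $K((\cdot-x_n)/h)\ge\kappa/2$ and $\ln(1/(2h))\le\nu\le1+\ln(1/h)$. Hence $p_n=\mathbf P\{Y_1\in I_n\}$ is of exact order $h/\ln(1/h)$.

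Let $N=\lfloor c_1n\rfloor$. Recall that $\mathbf Ee^{\nu(Y_1)/2}$ and $\pi(\Phi)$ are finite. If $c_1>0$ is small, Chernoff's bound shows that the initial run and the runs of $Y_1,\dots,Y_N$ are all completed by time $n$, except with probability at most $Ce^{-n/4}$.

Set $l=\lceil2tnh/(\kappa\ln(1/(2h)))\rceil$. By (A3), $l$ and $Np_n$ are both of exact order $nh/\ln(1/h)$. The probability that exactly $l$ of the variables $Y_1,\dots,Y_N$ fall in $I_n$ is

$$\binom Nlp_n^l(1-p_n)^{N-l}\ge\Big(\frac{Np_n}l\Big)^le^{-2Np_n}\ge e^{-Cl}.$$

If this happens and the runs are completed by time $n$, then $f_n(x_n)\ge t$. Together with (21), this gives

$$\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\ge e^{-Cl}-Ce^{-n/4}-e^{-nh}.$$

Since $l=o(nh)$, the first term dominates, and ii) is proved.
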